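# Large Generic Polynomial Mixtures of Degree d: Blind Identification from Cumulants up to Order d+2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent Component Analysis (ICA) uses higher-order cumulants because the covariance does not determine a linear mixture. We find the order that is needed when $N$ sensors observe polynomials of degree $d\ge2$ in a large number $M$ of real independent sources. The source distributions are unknown. Each is assumed to have nonzero kurtosis, at least $2d+1$ points in its support, and finite moments up to order $d(d+2)$.

We prove that there is a constant $C$, depending only on $d$, with the following property. If $M\ge C$ and $N\ge CM^{d/(d+1)}$, almost every mixture is determined by its cumulants of order at most $d+2$, up to the order and signs of the standardized sources. Uniqueness holds among all models of degree at most $d$ with at most $M$ sources, and it survives additive zero-mean noise that is independent across sensors. Order $d+1$ does not suffice when $M\ge N\ge2$, and the number of sensors is optimal up to the constant. In particular, cumulants up to order four identify generic quadratic mixtures of about $N^{3/2}$ sources. No efficient algorithm is claimed.

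## 1. INTRODUCTION

All random variables are real. The degree $d\ge2$ is fixed, and $k=d+2$. We denote by $V$ the space of polynomials of degree at most $d$ in $M$ variables, by $D=\binom{M+d}{d}$ its dimension, and by $V_1$ the subspace of affine functions. Coefficients refer to the monomial basis unless otherwise stated. The constants in $O(\cdot)$, and the threshold implied by "$M$ large", depend only on $d$. Equations and statements share one numbering.

### 1.1. Cumulants

The cumulants of a random vector $\mathbf y$ up to a given order carry the same information as its moments up to that order. This remains true if we keep only the entries whose indices are pairwise distinct, because the formulas linking $\mathrm{cum}(y_{a_1},\dots,y_{a_r})$ and $E\{y_{a_1}\cdots y_{a_r}\}$ involve only subsets of $\{a_1,\dots,a_r\}$. We call these entries the *distinct-index* cumulants and moments. They include the means.

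### 1.2. Problem statement

Consider the model

$$y_a=F_a(s_1,\dots,s_M)+e_a,\qquad F_a\in V,\quad 1\le a\le N. \tag{1}$$

The sources $s_i$ and the noises $e_a$ are mutually independent. The noises have zero mean, and the sources have finite moments up to order $kd$. For distinct indices and $r\le k$ the noise disappears:

$$E\{y_{a_1}\cdots y_{a_r}\}=E\{F_{a_1}(\mathbf s)\cdots F_{a_r}(\mathbf s)\}. \tag{2}$$

The goal is to recover $F=(F_1,\dots,F_N)$ from cumulants of the lowest possible order, without knowing the source distributions.

For linear mixtures, order two is insufficient, and order four suffices for an invertible mixture of sources with nonzero kurtosis [1,2]. Order four can also handle more sources than sensors [3]. Comon and Cardoso remark, without proof or a precise model, that cumulants of a given order can identify polynomial transforms whose degree is one less [1, Section 3]. We shall see that for the blind identification of large generic square mixtures, the correct degree is two less.

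Unrestricted nonlinear mixtures are not identifiable [4]. Methods for bilinear and polynomial mixtures are surveyed in [5]. The closest identifiability theorems known to us need many more sensors than sources. Ahuja, Mahajan, Wang and Bengio [6] identify a polynomial map up to an affine transformation from the whole distribution. For a general polynomial, their rank assumption requires $N\ge D$. Chen, Li, Li and Zhang [7] give a polynomial-time algorithm for smoothed quadratic maps of Gaussian or rotation-invariant inputs, with $M=\tilde O(\sqrt N)$, and for low-rank maps of odd degree. Our result covers $N\le M$, where $F$ need not be injective, and unknown sources.

### 1.3. Standardization and main result

An affine change of a single source can be absorbed in $F$. All sources are therefore taken with zero mean and unit variance. The remaining ambiguity is a signed permutation of the sources. Models with fewer than $M$ sources are included by adding unused ones.

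We make two assumptions on the true sources.

* **(A1)** The support of each $s_i$ has at least $2d+1$ points.
* **(A2)** Each kurtosis $\kappa_i=E\{s_i^4\}-3$ is nonzero.

By (A1), a polynomial of degree at most $2d$ that vanishes almost surely at $\mathbf s$ is the zero polynomial.

Let $K_0$ be the field generated over $\mathbb Q$ by the moments of the true sources up to order $kd$. We call $F$ *generic* if its $ND$ coefficients are algebraically independent over $K_0$. Since $K_0$ is countable, Lebesgue-almost every $F$ is generic, whatever the source distributions.

**Theorem (3)**

*There is a constant $C$, depending only on $d$, such that the following holds whenever $M\ge C$ and $N\ge CM^{d/(d+1)}$. Let $\mathbf y$ follow (1), with sources satisfying (A1) and (A2) and with $F$ generic. Let $\mathbf y'=F'(\mathbf s')+\mathbf e'$ be any model of the form (1) with standardized sources. Assume that $\mathbf y$ and $\mathbf y'$ have the same distinct-index cumulants up to order $d+2$.*

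*Then there is a signed permutation matrix $P$ such that $F=F'\circ P$. Moreover, $\mathbf s'$ and $P\mathbf s$ have the same moments up to order $d(d+2)$.*

The second model is not assumed to be generic or to satisfy (A1) and (A2). The theorem applies to $M=N$ for all large $N$.

### 1.4. Sharpness

**Proposition (4)**

*Let $F$ be generic, let the source distributions be known, and let there be no noise. Infinitely many maps $F'\in V^N$ give the same cumulants as $F$ up to order $r$, repeated indices included, in each of the following cases:*

*(i) $r=d+1$ and $M\ge N\ge2$;*

*(ii) $r=d+2$ and $M\ge 4d\,N^{1+1/d}$.*

**Proof**

The moments define a polynomial map from $\mathbb R^{ND}$ to a space of dimension $\binom{N+r}{r}-1$. Its Jacobian has maximal rank at a generic point, hence constant rank nearby. If $ND\ge\binom{N+r}{r}$, the fibre through $F$ therefore contains a manifold of positive dimension.

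In case (i), $ND\ge N\binom{N+d}{d}\ge\binom{N+d+1}{d+1}$. In case (ii), $ND\ge NM^d/d!\ge(2N)^{d+2}\ge\binom{N+d+2}{d+2}$. ∎

Signed permutations are finite in number, so identification fails in both cases.

The proof of Theorem (3) has two parts. Section 2 shows that, for known sources, the moments of $O(M^{d/(d+1)})$ sensors leave at most $O(M)$ degrees of freedom. Section 3 uses a second group of sensors to deduce global uniqueness for unknown sources. Redundancy plays a similar role in passing from local to global rigidity of frameworks [9].

## 2. LOCAL ANALYSIS

In this section, polynomials are evaluated at the true sources. Let $p_\gamma$ be the products of the orthonormal polynomials of the individual sources, indexed by multi-indices $\gamma$. A product of distinct sources is one of the $p_\gamma$. The *terms* of $g\in V$ are those of its expansion in this basis.

Independence gives the following rule. If $h$ involves no variable of $p_\gamma$, then

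$$E\{g\,p_\gamma h\}=E\{g_\gamma h\},\qquad \deg g_\gamma\le d-|\gamma|. \tag{5}$$

Here $p_\gamma g_\gamma$ is the sum of the terms of $g$ whose multi-index agrees with $\gamma$ on the support of $\gamma$.

### 2.1. A particular set of sensors

Let $M$ be large, and put $B=\lceil M^{1/(d+1)}\rceil$ and $J=3d+1$. Set aside a set $Z$ of $O(B)$ sources, called *anchors*, arranged in disjoint groups:

* $J$ *classes* $\{z_{j1},\dots,z_{jB}\}$, for $1\le j\le J$;
* $J$ groups of $d-2$ sources, whose products are the *tags* $\tau_1,\dots,\tau_J$.

Put $\tau_0=1$. When $d=2$, all tags equal 1.

A *type* is a pair $\theta=(j,t)$ with $1\le j\le J$ and $0\le t\le J$. Its variables are those of class $j$ and of $\tau_t$. We write $\varphi^\theta_c=z_{jc}\tau_t$. The type is *full* if $t\ge1$, in which case $\varphi_c^\theta$ is a product of $d-1$ distinct anchors. Two types are *disjoint* if they differ in both indices.

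Arrange the set $T$ of remaining sources in rows of length $B$, the last row possibly shorter. Write $s_{ac}$ for the entry in row $a$ and column $c$. By (A2), we can choose

$$\sigma=\sum_{i\in T}\sigma_is_i\quad\text{with the numbers }\kappa_i\sigma_i^2\text{ pairwise distinct.}$$

Separating sources by distinct weighted kurtoses is an idea that goes back to Cardoso [8].

Let $V(Z)\subset V$ consist of the polynomials in the anchors. Let $W$ be spanned by $V(Z)$ and by

$$f_a^\theta=\sum_c s_{ac}\varphi_c^\theta\quad(\text{all }a,\theta),\qquad\quad \sigma\varphi^\theta_c\quad(\text{all }c,\ \theta\text{ full}). \tag{6}$$

We call these the *row sensors* and the *weighted sensors*. We have $B^d<\dim W=O(B^d)$.

Each term $p_\alpha p_\beta$ of a polynomial, with $\alpha$ supported on $T$ and $\beta$ on $Z$, has a *$T$-degree* $|\alpha|$ and an *anchor degree* $|\beta|$.

### 2.2. Reading one coefficient

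Let $g\in V$ be nonzero, and let $r$ be the least $T$-degree of its terms. Among its terms of $T$-degree $r$, choose $p_\alpha p_\beta$ with $|\beta|$ maximal. Write the monomial $s^\alpha$ as $s_{a_1c_1}\cdots s_{a_rc_r}$.

Choose distinct classes $j_1,\dots,j_r$ containing no variable of $p_\beta$. Let $\chi$ be a product of distinct anchors that lie outside these classes and do not occur in $p_\beta$. We call

$$\Pi=p_\beta\,\chi^2\prod_{l=1}^r\Big(z_{j_lc_l}\sum_c s_{a_lc}z_{j_lc}\Big) \tag{7}$$

a *probe* for $g$.

**Lemma (8)**

*$E\{g\Pi\}\ne0$.*

**Proof**

Expand the sums in (7). A choice of columns $c'_1,\dots,c'_r$ gives a monomial $s^{\alpha'}$ of degree $r$ in $T$. Since $g$ has no term of lower $T$-degree, $E\{gs^{\alpha'}\mid Z\}$ is a nonzero constant times the polynomial in $Z$ that multiplies $p_{\alpha'}$ in $g$. This polynomial has degree at most $|\beta|$.

By (5), the contribution of these columns is thus a nonzero constant, times the coefficient of $p_{\alpha'}p_\beta$ in $g$, times $E\{\chi^2\prod_l z_{j_lc_l}z_{j_lc'_l}\}$. The last factor is 1 if $c'_l=c_l$ for all $l$, and 0 otherwise. ∎

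With a suitable $\chi$, a probe is a product of at most $k-1$ elements of $W$. We use three factorizations. Each has one row sensor of row $a_l$ and class $j_l$ for every $l$, and one factor called the *selector*.

* **(P1)** For any $r$, give the row sensors the tag $\tau_0$. The selector is $p_\beta\prod_l z_{j_lc_l}$.
* **(P2)** For even $r<d$, group the row sensors in pairs. Give each pair its own tag $\tau_t$, $t\ge1$. The selector is the same as in (P1).
* **(P3)** For odd $r<d$, treat the first $r-1$ row sensors as in (P2). Give the last one a full type $\theta$ with a new tag, and take an anchor $\omega$ from an unused class. Add the factor $\omega\varphi^\theta_{c_r}$. The selector is $p_\beta\,\omega\prod_{l<r}z_{j_lc_l}$.

In each case the selector is a basis polynomial of $V(Z)$ of degree $r+|\beta|$. Since $J=3d+1$, the classes, the tags and $\omega$ can avoid both the variables of $p_\beta$ and any prescribed $d$ classes and $d$ tags.

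### 2.3. The linearized equations

Consider the linear maps $b\mapsto\dot b$ from $W$ to $V$ such that $\dot1=0$ and

$$\sum_{l=1}^{r}E\Big\{\dot b_l\prod_{l'\ne l}b_{l'}\Big\}=0\qquad\text{for all }r\le k\text{ and }b_1,\dots,b_r\in W. \tag{9}$$

They are the first-order perturbations of the sensors that preserve all moments up to order $k$.

**Proposition (10)**

*These maps form a space of dimension $O(M)$.*

**Proof**

We impose $O(M)$ further linear conditions and show that the map must then vanish.

*Step 1: the anchors.* For $w\in V(Z)$, put $\delta w=E\{\dot w\mid Z\}$. Suppose that $w_1,w_2,w_1w_2\in V(Z)$. Compare (9) for $(w_1,w_2,w_3,w_4)$ and for $(w_1w_2,w_3,w_4)$. This shows that

$$\delta(w_1w_2)-w_1\delta w_2-w_2\delta w_1$$

is orthogonal to $w_3w_4$ for all $w_3,w_4\in V(Z)$. It lies in the span of these products, so it is zero by (A1).

In particular, $\delta(z^d)=dz^{d-1}\delta z$ for every anchor $z$. Hence $\delta z$ is affine, and it has zero mean by (9). Numbering the anchors, write $\delta z_i=\sum_jY_{ij}z_j$. The tuples $(z_i,z_j)$ and $(z_i,z_i,z_i,z_j)$ give

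$$Y_{ij}+Y_{ji}=0,\qquad 3Y_{ij}+(3+\kappa_i)Y_{ji}=0\quad(i\neq j),$$

the first relation holding also for $i=j$. Thus $Y=0$, and $\delta=0$ by the product rule. So $\dot w$ has no term of $T$-degree 0.

*Step 2: the additional conditions.* Let $b=\sum_c\ell_c\varphi_c^\theta\in W$, where $\theta$ is full and the $\ell_c$ are affine functions of the sources outside $\theta$. By (5), there are affine functions $\lambda_{b,c}$ of these sources such that

$$E\{\dot b\,\varphi^\theta_c\,h\}=E\{\lambda_{b,c}h\}\quad\text{whenever }h\text{ involves no variable of }\theta. \tag{11}$$

We impose the following conditions.

* **(C1)** For every weighted sensor $b$ and every $c$, the function $\lambda_{b,c}$ is a linear form in the sources of $T$.
* **(C2)** For every row sensor $f$ of full type $\theta$ and every $c$, we have $E\{\lambda_{f,c}\sigma\}=0$. We also have $E\{\lambda_{f,c}(\varphi_1^{\theta'})^2\}=0$ for every full type $\theta'$ disjoint from $\theta$.

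There are $O(B^3)$ conditions in (C1) and $O(M)$ in (C2). Since $d\ge2$, the total is $O(M)$.

*Step 3: the functions $\lambda_{f,c}$ vanish.* Let $f=f^\theta_a$ with $\theta$ full, and let $c$ be a column of row $a$. Write $\varphi_c=\varphi_c^\theta$.

Take an anchor $\omega$ outside $\theta$, and let $\eta$ be its coefficient in $\lambda_{f,c}$. Choose a full type $\theta'$, disjoint from $\theta$ and not containing $\omega$, and write $\varphi'_c=\varphi_c^{\theta'}$. Apply (9) to $(f,v_1\varphi_c,v_2\varphi'_1,v_3\varphi'_1)$ with $v_l\in\{1,\omega\}$.

The products $s_{ac'}\varphi_{c'}$ and $s_{ac'}\varphi_1'$ consist of $d$ distinct sources. Therefore (5) and (C2) give

$$\eta E\{\omega v_1v_2v_3\}+\Gamma(v_1)E\{v_2v_3\}+\Gamma'(v_2)E\{v_1v_3\}+\Gamma'(v_3)E\{v_1v_2\}=0$$

for certain numbers $\Gamma(v)$ and $\Gamma'(v)$. The choices $(\omega,1,1)$ and $(1,\omega,1)$ give $\Gamma(\omega)=\Gamma'(\omega)=-\eta$. The choice $(\omega,\omega,\omega)$ then gives $(E\{\omega^4\}-3)\eta=0$. So $\lambda_{f,c}$ involves no anchor, and its constant term vanishes by (C2).

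Now take any two disjoint full types $\theta,\theta'$ and an anchor $\omega$ outside both. Let $b_1,b_2$ have type $\theta$ and $b_3,b_4$ have type $\theta'$. Suppose that each is a row sensor, a weighted sensor, or of the form $\omega\varphi_c$ or $\omega\varphi'_c$. Denote their coefficients by $\ell_{lc}$, and put

$$Q=\sum_c\ell_{1c}\ell_{2c},\qquad \dot Q=\sum_c(\lambda_{b_1,c}\,\ell_{2c}+\ell_{1c}\,\lambda_{b_2,c}).$$

Define $Q',\dot Q'$ in the same way from $b_3,b_4$. In the three applications below, every $\lambda$ that occurs is a linear form in $T$, by the preceding paragraph, by (C1), or by Step 1. Integrating out the variables of the two types therefore turns (9) into

$$E\{\dot QQ'\}+E\{Q\dot Q'\}=0. \tag{12}$$

Let $s_i=s_{ac}$, $s_j=s_{a'c'}$, $f=f_a^\theta$ and $f'=f_{a'}^{\theta'}$.

First take $(f,\omega\varphi_c,f',\omega\varphi'_{c'})$. Products containing $\omega$ only once have zero mean, so (12) reads

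$$E\{\lambda_{f,c}s_j\}+E\{\lambda_{f',c'}s_i\}=0.$$

Any two full types are disjoint from a common third one. Hence $\lambda_{f,c}$ does not depend on the type. It equals $X_i=\sum_{j\in T}X_{ij}s_j$, with $X$ skew-symmetric.

Next take $(\sigma\varphi_c,\omega\varphi_{c''},f',\omega\varphi'_{c'})$, for arbitrary $c,c''$. We obtain

$$E\{\lambda_{\sigma\varphi_c,c''}s_j\}+\mathbf 1_{c=c''}E\{\sigma X_j\}=0.$$

By (C2), all the functions $\lambda$ attached to weighted sensors vanish.

Finally take $(f,\sigma\varphi_c,f',\sigma\varphi'_{c'})$. This gives $E\{X_is_j\sigma^2\}+E\{X_js_i\sigma^2\}=0$. Since $E\{X_i\sigma\}=0$, we have $E\{X_is_j\sigma^2\}=X_{ij}(E\{\sigma^2\}+\kappa_j\sigma_j^2)$. Therefore

$$X_{ij}(\kappa_j\sigma_j^2-\kappa_i\sigma_i^2)=0.$$

Thus $X=0$, and $\lambda_{f,c}=0$ for every row sensor of full type.

*Step 4: induction on the $T$-degree.* We prove for $m=0,\dots,d+1$ that:

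* for $w\in V(Z)$, $\dot w$ has no term of $T$-degree at most $m$;
* for every row sensor $f$, $\dot f$ has no term of $T$-degree at most $m-1$.

The case $m=0$ is Step 1. Assume the statement for $m-1$.

We shall apply (9) to a sensor $u$ followed by the factors of a probe for $\dot u$, with $r\le m$. Here $u$ is a row sensor or a nonconstant basis polynomial of $V(Z)$. The classes, tags and $\omega$ of the probe are chosen to avoid the anchors of $u$. We use (P1) if $r=d$, and (P2) or (P3) otherwise.

Three kinds of summands in (9) then vanish.

* Suppose the dot is on a row sensor of the probe that has full type $\theta$. The other factors multiply to $\varphi^\theta_{c_l}h$, with $h$ free of the variables of $\theta$. The summand vanishes by (11) and Step 3.
* Suppose the dot is on the extra factor in (P3). By Step 1, the dotted polynomial has anchor degree at most $d-1$. The other factors multiply to a sum of products, each containing the $d$ anchors of some $\omega\varphi^\theta_c$ exactly once. The summand vanishes by (5).
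* Suppose the dot is on a row sensor in (P1). Then $m\ge d$ and $\beta=0$. By induction, the dotted polynomial has anchor degree at most 1. The other factors supply $z_{j_lc_l}$ and, from $u$, a nonconstant basis polynomial in other anchors. These variables occur nowhere else, so the summand vanishes by (5).

Only $E\{\dot u\Pi\}$ and the summand with the dot on the selector remain.

Suppose that the first assertion fails for $m$. Choose $u=p_\gamma\in V(Z)$ and a term $p_\alpha p_\beta$ of $\dot u$ with $|\alpha|=m$, so that $|\gamma|+|\beta|$ is maximal. Form the corresponding probe, which has $r=m$. Its selector $p_{\gamma'}$ has $|\gamma'|=m+|\beta|$.

The other factors have total degree $m$ in $T$. By induction, only terms of $T$-degree $m$ in $\dot p_{\gamma'}$ can contribute. Each product in the expansion of those factors contains $p_\gamma$ and $m$ further anchors that occur exactly once. By (5), a contributing term $p_{\alpha'}p_{\beta'}$ must have $|\beta'|\ge|\gamma|+m$. Then

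$$|\gamma'|+|\beta'|\ge|\gamma|+|\beta|+2m,$$

which maximality excludes. Thus $E\{\dot u\Pi\}=0$, contradicting Lemma (8).

Suppose that the second assertion fails for a row sensor $u$. A probe for $\dot u$ has $r=m-1$. The factors other than the selector again have total degree $m$ in $T$. The selector summand vanishes by the first assertion, and Lemma (8) is again contradicted.

Taking $m=d+1$, the map vanishes on $V(Z)$ and on the row sensors. For any $b\in W$, equation (9) now makes $\dot b$ orthogonal to every product (P1). Hence $\dot b=0$ by Lemma (8). ∎

### 2.4. Generic sensors

Put $n=(k+1)(\dim W-1)$. Then $M^{d/(d+1)}\le n=O(M^{d/(d+1)})$.

**Corollary (13)**

*Let $M$ be large, let (A1) and (A2) hold, and let $F$ be generic. For any set $S$ of $n$ sensor indices:*

*(i) no nonzero $g\in V$ is orthogonal to all products of at most $k-1$ of the $F_a$ with distinct indices in $S$;*

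*(ii) the distinct-index moments of $(F_a)_{a\in S}$ up to order $k$ have transcendence degree at least $nD-O(M)$ over $K_0$.*

**Proof**

Both assertions follow from the nonvanishing of minors that are polynomials over $K_0$ in the coefficients of $F$. For (ii), this is the Jacobian criterion for algebraic independence. It is therefore enough to check the ranks at one real point.

Take a basis of a complement of the constants in $W$, and repeat each element $k+1$ times. Assertion (i) holds at this point by Lemma (8) and (P1).

A vector in the kernel of the Jacobian assigns a perturbation to every copy. Consider two copies of the same element. Any product of at most $k-1$ basis elements can be formed from distinct sensors other than these two. Subtracting the two resulting equations shows that the difference of their perturbations is orthogonal to all such products, so it is zero. The kernel vector thus defines a solution of (9), and Proposition (10) gives (ii). ∎

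## 3. GLOBAL ANALYSIS

We now prove Theorem (3). Choose $C$ so that $M$ is large and $N\ge3n$. Fix disjoint sets $S$ and $R$ of $n$ and $2n$ sensor indices. For a polynomial $g$, write $Eg=E\{g(\mathbf s)\}$ and $E'g=E\{g(\mathbf s')\}$.

As in [7], we construct a linear operator between the two models and show that it comes from a change of variables. Here the sensors span only a small part of $V$, so the moment identities must first be extended beyond their span.

### 3.1. A linear operator between the two models

Let $K'$ be generated over $K_0$ by the coefficients of $(F'_a)_{a\in S}$ and the moments of $\mathbf s'$ up to order $kd$. By independence, its transcendence degree over $K_0$ is at most $nD+kdM$. By (2), it contains the moments in Corollary (13)(ii).

Adjoin to $K'$ the coefficients of $(F_a)_{a\in S}$, and call the result $K$. By that corollary, the transcendence degree rises by $O(M)$. Hence

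$$\operatorname{trdeg}(K/K_0)\le nD+q,\qquad q=O(M),$$

where we may take $q\ge1$. Since $F$ is generic, the coefficients of $(F_a)_{a\in R}$ have transcendence degree at least $|R|D-q$ over $K$.

By Corollary (13)(i), there are products $\pi_1,\dots,\pi_D$, each of at most $k-1$ distinct sensors in $S$, such that $g\mapsto(E\{g\pi_l\})_l$ is an isomorphism from $V$ to $\mathbb R^D$. Let $\pi_l'$ be the same products formed with $F'$. Define $L:V\to V$ by

$$E\{(Lg)\pi_l\}=E'\{g\pi_l'\},\qquad 1\le l\le D. \tag{14}$$

The matrix of $L$ has entries in $K$. Equality of the distinct-index moments gives $L1=1$ and $LF'_a=F_a$ for $a\in R$. In particular, the coefficients of $(F'_a)_{a\in R}$ also have transcendence degree at least $|R|D-q$ over $K$.

**Lemma (15)**

*Let $K$ be a subfield of $\mathbb R$, and let $\Delta$ be a symmetric $k$-linear form on $V$ with coefficients in $K$. Let $(w_a)_{a\in R}$ be a finite family in $V$ whose coefficients have transcendence degree at least $|R|D-q$ over $K$. Assume that*

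$$\Delta(w_{a_1},\dots,w_{a_r},1,\dots,1)=0$$

*for distinct indices and $0\le r\le k$. Let $\rho\ge0$ be an integer such that $(\rho+1)(|R|-k(\rho+1))>q$.*

*Then $\Delta$ vanishes on $U^k$ for some subspace $U$ of codimension at most $\rho$. This subspace contains 1 and all but at most $k\rho$ of the $w_a$.*

**Proof**

We construct subspaces $U_0=V\supset U_1\supset\cdots$, discarding at most $k$ indices at each step. The subspace $U_t$ will have codimension $t$ and will contain 1 and all retained $w_a$. It will be defined over the field generated by $K$ and the coefficients of the discarded $w_a$.

Call a tuple *admissible* if it consists of copies of 1 and of retained $w_a$ with distinct indices. Suppose that $\Delta$ does not vanish on $U_t^k$. Take the least $j$ such that

$$\Delta(u_1,\dots,u_j,\mathbf w)\ne0$$

for some $u_l\in U_t$ and some admissible tuple $\mathbf w$ of length $k-j$. The hypothesis gives $j\ge1$. We may take the $u_l$ in a basis of $U_t$ over its field of definition.

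Discard the indices that occur in $\mathbf w$. The functional $\Delta(\cdot,u_2,\dots,u_j,\mathbf w)$ is nonzero on $U_t$. By minimality of $j$, it vanishes at 1 and at every $w_a$ still retained. Let $U_{t+1}$ be its kernel in $U_t$.

At step $t$, each retained $w_a$ has at most $D-t$ free coefficients over the field of definition of $U_t$. The transcendence degree of the whole family over $K$ is therefore at most $|R|D-t(|R|-kt)$. So the construction stops before reaching $t=\rho+1$. ∎

Apply the lemma to $w_a=F_a'$ and

$$\Delta(u_1,\dots,u_k)=E'\{u_1\cdots u_k\}-E\{Lu_1\cdots Lu_k\}.$$

For large $M$ we can take $\rho=\lceil q/n\rceil$, because

$$\rho=O(M^{1/(d+1)}),\qquad \rho=o(n),\qquad \rho^2=o(M). \tag{16}$$

We obtain a subspace $U\ni1$ of codimension at most $\rho$ such that

$$E'\{u_1\cdots u_k\}=E\{Lu_1\cdots Lu_k\}\qquad(u_l\in U). \tag{17}$$

It contains $F'_a$ for all $a$ in a set $R_0\subset R$ with $|R_0|\ge2n-k\rho>n$.

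We also have $\dim\ker L\le\rho$. Indeed, the image of $L$ is defined over $K$ and contains all $F_a$ with $a\in R$, so its codimension is at most $q/|R|$.

### 3.2. The operator is a change of variables

**Lemma (18)**

*There is an invertible affine map $\psi:\mathbb R^M\to\mathbb R^M$ such that $Lu=u\circ\psi$ for all $u\in U$.*

**Proof**

Let $u_t,v_t\in U$. Since $k\ge4$ and $1\in U$, equation (17) gives $E\{(\sum Lu_t\,Lv_t)^2\}=E'\{(\sum u_tv_t)^2\}$. By (A1), we obtain the following implication between polynomial identities:

$$\sum_t u_tv_t=0\quad\Longrightarrow\quad\sum_t Lu_t\,Lv_t=0. \tag{19}$$

We shall repeatedly choose $h\in V_1$ subject to $O(\rho^2)$ homogeneous linear conditions. By (16) and the bound on $\ker L$, the solutions have an image under $L$ of dimension at least 2. In particular, $Lh$ can be taken nonconstant.

For $x\in V_1$, choose $h\in V_1$ with $h,xh\in U$ and $Lh\ne0$. Define the rational function $\Psi(x)=L(xh)/Lh$. Applying (19) to $(xg)h=(xh)g$ gives

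$$L(xg)=\Psi(x)\,Lg\qquad\text{whenever }g,xg\in U. \tag{20}$$

So $\Psi(x)$ does not depend on $h$. Using a common $h$ shows that $\Psi$ is linear. Also $\Psi(x)=Lx$ for $x\in U\cap V_1$.

Suppose that $\Psi(x)$ is a polynomial. Choose $h\in V_1$ with $h,xh,\dots,x^{d-1}h\in U$ and $Lh$ nonconstant. Then $\Psi(x)^{d-1}Lh=L(x^{d-1}h)$ has degree at most $d$, so $\Psi(x)$ is affine. A similar degree comparison is used in [6]. In particular, $L(U\cap V_1)\subset V_1$.

For general $x$, the reduced denominator of $\Psi(x)$ divides $Lh$ whenever $h\in V_1$ and $h,xh\in U$. It thus divides two linearly independent affine functions, and it is constant. Hence $\Psi$ maps $V_1$ to $V_1$ and fixes 1. It has the form $\Psi(x)=x\circ\psi$ with $\psi$ affine.

Choose at most $\rho$ monomials that form a basis of $V/U$. Reducing the other monomials modulo $U$ shows that $U$ is spanned by polynomials with at most $\rho+1$ monomials. Since $1\in U$, it suffices to treat

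$$u=\sum_{t=1}^{\rho+1}\gamma_t\,x_tm_t\in U,$$

where $\gamma_t\in\mathbb R$, each $x_t$ is a coordinate, and each $m_t$ is a monomial of degree at most $d-1$.

Choose $h\in U\cap V_1$ with $Lh\ne0$ and all $x_th\in U$. Then choose $g\in U\cap V_1$ with $Lg\ne0$ and $hg\in U$, such that $mg\in U$ for every monomial $m$ dividing some $m_t$. Each choice involves $O(\rho^2)$ conditions. By (20),

$$L(hg)=Lh\,Lg,\qquad L(x_th)=(x_t\circ\psi)Lh,\qquad L(m_tg)=(m_t\circ\psi)Lg.$$

Apply (19) to $u\cdot(hg)=\sum_t\gamma_t(x_th)(m_tg)$ and cancel $Lh\,Lg$. This gives $Lu=u\circ\psi$.

Finally, $F_a=F'_a\circ\psi$ for $a\in R_0$. The Hessian of the generic polynomial $F_a$ at the origin is nonsingular, so $\psi$ is invertible. ∎

We now change variables in the second model. Replace $F'$ by $F'\circ\psi$ and $U$ by $L(U)$, and redefine $E'g=E\{g(\psi^{-1}(\mathbf s'))\}$. The subspace $U$ still contains 1 and has codimension at most $\rho$. Moreover,

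$$F'_a=F_a\quad(a\in R_0),\qquad E'\{u_1\cdots u_k\}=E\{u_1\cdots u_k\}\quad(u_l\in U). \tag{21}$$

The coordinates $s_i$ are independent and standardized under $E$. The components $\psi_i$ are independent and standardized under $E'$.

### 3.3. The change of variables is a signed permutation

The next lemma is Tao's bound on the slice rank of a diagonal tensor [10]. We include its short proof.

**Lemma (22)**

*Let $r\ge2$, and let $H_l\subset\mathbb R^I$ have codimension $\rho_l$, for $1\le l\le r$. If $\sum_{i\in I} a_i v_{1i}\cdots v_{ri}=0$ for all $v_l\in H_l$, then at most $\rho_1+\dots+\rho_r$ of the $a_i$ are nonzero.*

**Proof**

A subspace of dimension $m$ projects onto some $m$ coordinates, so it contains a vector with at least $m$ nonzero entries. For $l\ge3$, fix $v_l\in H_l$ with at most $\rho_l$ zero entries. The remaining diagonal bilinear form vanishes on $H_1\times H_2$, so it has at most $\rho_1+\rho_2$ nonzero entries. ∎

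**Lemma (23)**

*The map $\psi$ is a signed permutation.*

**Proof**

For $h\in V_1$, let $h_i$ be its coefficients on the $s_i$, and $h'_i$ its coefficients on the $\psi_i$. Let $\kappa'_i$ be the kurtosis of $\psi_i$ under $E'$.

*(a) Few of the $\kappa'_i$ vanish.* By (21), fourth-order cumulants agree on $U\cap V_1$:

$$\sum_i\kappa_ih_iu_iv_iw_i=\sum_i\kappa'_ih'_iu'_iv'_iw'_i.$$

Suppose that $\zeta$ of the $\kappa'_i$ are zero. The $h\in U\cap V_1$ involving only the corresponding $\psi_i$ form, modulo constants, a space of dimension at least $\zeta-\rho$. One of them has at least $\zeta-\rho$ nonzero coefficients $h_i$. For this $h$ the right side is zero. Lemma (22) and (A2) give $\zeta-\rho\le3\rho$.

*(b) Each coordinate $x=s_j$ involves only $O(\rho)$ of the $\psi_i$.* Put

$$H=\{h\in U\cap V_1:\ xh\in U,\ h_j=0,\ Eh=0\}.$$

This space has codimension $O(\rho)$ in $V_1$. By (21) and independence under $E$,

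$$E'\{x\,h^{(1)}\cdots h^{(r)}\}=0\qquad(1\le r\le4,\ h^{(l)}\in H). \tag{24}$$

Choose $h,g\in H$ of unit variance that involve disjoint sets of the $\psi_i$. Write $x=\mu+x_1+x_2$, where $\mu=E'x$, the linear form $x_1$ involves only the $\psi_i$ occurring in $h$, and $x_2$ is linear in the others. Applying (24) to $xh^2$, $xg^2$ and $xh^2g^2$ gives

$$\mu+E'\{x_1h^2\}=\mu+E'\{x_2g^2\}=\mu+E'\{x_1h^2\}+E'\{x_2g^2\}=0.$$

Hence $\mu=0$, and (24) holds also for $r=0$.

The cumulant of $(x,u,v,w)$ under $E'$ therefore vanishes for all $u,v,w\in H$. That is, $\sum_i\kappa'_ix'_iu'_iv'_iw'_i=0$. Lemma (22) and part (a) show that only $O(\rho)$ of the $x'_i$ are nonzero.

*(c) All moments up to order four agree.* Let $x_1,\dots,x_4\in\{1,s_1,\dots,s_M\}$. Choose a nonconstant $h\in U\cap V_1$ with all $x_lh\in U$, involving none of the $s_i$ and none of the $\psi_i$ that occur in the $x_l$. By (b), these are $O(\rho)$ conditions.

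The function $h$ is independent of $(x_1,\dots,x_4)$ under both laws. So (21) gives

$$E'\{x_1x_2x_3x_4\}\,E'\{h^4\}=E\{x_1x_2x_3x_4\}\,E\{h^4\},$$

and also $E'\{h^4\}=E\{h^4\}>0$. This proves (c).

It follows that $\psi$ is linear and orthogonal, and we conclude as in linear ICA. Let $\mathbf r_j$ be the rows of $\psi$. Choose $\mathbf v$ with the $\kappa_iv_i^2$ distinct, and contract the common fourth-order cumulant tensor twice with $\mathbf v$:

$$\operatorname{Diag}(\kappa_iv_i^2)=\sum_j\kappa'_j\langle\mathbf r_j,\mathbf v\rangle^2\,\mathbf r_j\mathbf r_j^{\mathsf T}.$$

Each $\mathbf r_j$ is a unit eigenvector of a diagonal matrix with simple eigenvalues. It is therefore a signed coordinate vector. ∎

### 3.4. End of the proof of Theorem (3)

Take $P=\psi$. After the change of variables preceding (21), the coordinates are independent under both $E$ and $E'$. It remains to show that all their moments up to order $kd$ agree, and that $F'_a=F_a$ for every $a$.

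For $3\le m\le kd$, let $I_m$ be the set of coordinates whose moments under the two laws first differ at order $m$. Write $m=m_1+\dots+m_r$ with $2\le r\le k$ and $1\le m_l\le d$. The condition

$$u_l=\sum_{i\in I_m}v_{li}s_i^{m_l}\in U$$

restricts $v_l$ to a subspace of codimension at most $\rho$.

In the product $u_1\cdots u_r$, a monomial involving two or more coordinates has all its exponents below $m$. It has the same mean under both laws. Thus (21) reduces to

$$\sum_{i\in I_m}\big(E'\{s_i^m\}-E\{s_i^m\}\big)\,v_{1i}\cdots v_{ri}=0.$$

By Lemma (22), $|I_m|\le k\rho$. The field $K''$ generated over $K_0$ by the moments under $E'$ up to order $kd$ therefore has transcendence degree $q''=O(\rho)$.

Apply Lemma (15) again, now over $K''$, to the family $(F_a)_{a\in R_0}$ and the form $E'\{u_1\cdots u_k\}-E\{u_1\cdots u_k\}$. By (16), we have $|R_0|-k>q''$, so the lemma applies with codimension zero. The form vanishes on $V^k$. Hence the two laws have the same moments up to order $kd$.

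Finally, take any index $a$, and choose $n$ indices in $R_0\setminus\{a\}$. By (2) and (21), the polynomial $F'_a-F_a$ is orthogonal to every product of at most $k-1$ distinct sensors among them. By Corollary (13)(i), it is zero. ∎

## 4. CONCLUDING REMARKS

For a large generic square mixture of degree $d\ge2$, with sources satisfying our assumptions, the least sufficient cumulant order is exactly $d+2$. At this order, the largest number of sources that $N$ sensors can handle is of order $N^{1+1/d}$. Thus the statistics up to order four used in linear ICA already determine a generic quadratic mixture, even one with more sources than sensors.

The theorem identifies the mixing map and the source moments. It does not recover individual source values, which is impossible in general when $F$ is not injective.

Several questions remain open. The constant $C$ has not been optimized, and small dimensions are not covered. The proof gives no polynomial-time procedure for solving the moment equations. For orders $r>d+2$, counting allows about $N^{(r-1)/d}$ sources, but our global argument does not reach that range.
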